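# A Matching Condition for Discrete-Time Linear Systems under Arbitrarily Large Time-Varying Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In continuous time, feedback can overcome matched uncertainty of any known size. In discrete time this fails, and this paper determines what takes its place. The plant is linear, its state $x\in\mathbb R^n$ is measured, and its matrices are affine in parameters that vary arbitrarily in time within a bound $\rho$. As $\rho\to\infty$, the best worst-case growth rate over all causal controllers either has order $\rho^{a/b}$, with integers $1\le a\le b\le n$, or tends to a finite limit $\gamma_*$. One linear gain, independent of $\rho$, attains the order or the limit. Stabilization at every size with a common decay rate is possible exactly when a stabilizing gain makes the uncertainty strictly block triangular in a block triangular closed loop. Such a gain has an event-triggered implementation that does not use $\rho$. If the decay rate may depend on $\rho$, only the case $\gamma_*=1$ remains. It is settled for one norm-bounded block in the state matrix and shown to be coNP-hard for general affine uncertainty. In a third-order example, an event-triggered controller tolerates any prescribed size, while the margins of static linear gains are uniformly bounded.

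**Index Terms.** Discrete-time robust control, matched and mismatched uncertainty, event-triggered control, controlled invariant subspaces.

## I. Introduction

Robust control separates uncertainty that enters through the input channel, called matched, from the rest. The reason is a continuous-time theorem: for a controllable plant, high gain overcomes matched state-matrix uncertainty of any known size [2]. Generalized matching conditions extend this property to further patterns [3], [4].

Tripathy, Kar and Paul [1] carry the classification over to discrete-time networked systems. They regard the matched case as the one in which a stabilizing law is assured. For the mismatched case they give a Riccati design with a virtual input, together with a relative-threshold trigger of the type in [5]. In discrete time, however, a perturbation acts before the controller can observe it. No controller stabilizes the matched plant $x(k+1)=p(k)x(k)+u(k)$ with $|p(k)|\le1$. This raises a question that precedes any design: *which uncertainty structures can a discrete-time plant tolerate at every size, and how fast does control deteriorate for the others?*

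The closest earlier work is that of Willems and Willems [6]. They use controlled invariant subspaces to seek linear gains that withstand multiplicative noise or cone-bounded nonlinearities of all intensities. For a fixed switched system, the optimal worst-case rate is studied in [7], and the systems for which it vanishes are characterized in [8]. Nonlinear feedback is known to outperform linear feedback for some time-varying uncertainties [9], so a converse must cover nonlinear controllers.

This paper answers the question for the plant

$$x(k+1)=A(p(k))x(k)+B(p(k))u(k),\qquad p(k)\in\rho\,\Omega, \tag{1}$$

where $A(p)=A_0+\sum_{i=1}^s p_iA_i$ and $B(p)=B_0+\sum_{i=1}^s p_iB_i$. The parameter sequence is otherwise arbitrary.

### Highlights of contributions

**(i)** The optimal growth rate of (1) is classified for large $\rho$. It is bounded or has the order of a rational power of $\rho$. The exponent is computable with polynomially many subspace operations (Theorem 1, Remark 1).

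**(ii)** A triangularity condition is proved necessary and sufficient for stabilization at all sizes with a common decay rate, even when the controller may be nonlinear and depend on $\rho$. A trigger that preserves this property is given (Theorem 2).

**(iii)** For one norm-bounded block in the state matrix, stabilizability at every size is characterized without requiring a common rate (Theorem 3). For general affine uncertainty this decision problem is coNP-hard (Proposition 1).

**(iv)** The exact margin of a third-order plant is computed. It is infinite precisely when an oscillator angle is an irrational multiple of $\pi$. In that case static linear gains have bounded margin (Example 3).

### Notation & Definitions

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $r(\cdot)$ the spectral radius. The vectors $\xi$ and $\omega$ are rows. Write $A=A_0$, $B=B_0$, $\Delta A=A(p)-A$ and $\Delta B=B(p)-B$. For a gain $K$, put $F_i=A_i+B_iK$ for $0\le i\le s$.

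The set $\Omega\subset[-1,1]^s$ is compact, convex and symmetric, and contains the coordinate unit vectors. A *controller* is any rule that computes $u(k)$ from $x(0),\dots,x(k)$ and $p(0),\dots,p(k-1)$. It may depend on $\rho$. Event-triggered laws are included.

**Definition 1.** The *optimal growth rate* $\gamma(\rho)$ is the infimum of those $g>0$ for which some controller and some constant $C$ give

$$\|x(k)\|\le Cg^k\|x(0)\| \tag{2}$$

along all trajectories of (1). For the fixed law $u=Kx$, the same infimum is written $\gamma_K(\rho)$. The plant is *stabilizable at size $\rho$* if $\gamma(\rho)<1$.

**Definition 2.** A gain $K$ is *triangularizing* if there are subspaces $0=V_0\subset V_1\subset\dots\subset V_d=\mathbb R^n$ with

$$F_0V_j\subset V_j,\qquad F_iV_j\subset V_{j-1}\qquad(i\ge1,\ 1\le j\le d). \tag{3}$$

Let $\gamma_*$ be the infimum of $r(F_0)$ over triangularizing gains, with $\gamma_*=\infty$ if there are none.

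Under (3), the closed loop is block triangular with diagonal blocks independent of $p$. Hence $\gamma_K(\rho)=r(F_0)$ for every $\rho$.

## II. Robust Control Design

*System description.* An important case of (1) is norm-bounded uncertainty,

$$\Delta A=D\Phi E,\qquad \|\Phi\|\le\rho,\qquad \Delta B=0, \tag{4}$$

where the parameters are the entries of the real matrix $\Phi$. The full matched class has $D=B$ and $E=I$. The bound $\epsilon^{-1}\Delta A^T\Delta A\le F$ of [1] corresponds to $D=I$, $E=F^{1/2}$ and $\rho=\sqrt\epsilon$.

*Robust control problem.* Determine the behaviour of $\gamma(\rho)$ for large $\rho$, and find a controller that attains it.

*Structural approach.* Fix a gain and a basis of $\mathbb R^n$, and form a directed multigraph on $\{1,\dots,n\}$. Draw a *nominal* edge $c\to c'$ if $(F_0)_{c'c}\ne0$. Draw an *uncertain* edge if $(F_i)_{c'c}\ne0$ for some $i\ge1$. Take the largest fraction of uncertain edges on a simple cycle, counting loops as cycles and using $0$ if there is no cycle. Let $\theta$ be the minimum of this number over all gains and bases.

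Thus $\theta=a/b$ with $0\le a\le b\le n$. Ordering the strongly connected components shows that $\theta=0$ exactly when a triangularizing gain exists.

For a subspace $V$, let $\mathcal U_g(V)$ be the subspace of initial states from which the nominal plant has a trajectory with

$$A_ix(k)+B_iu(k)\in V\quad(i\ge1,\ k\ge0),\qquad \limsup_k\|x(k)\|^{1/k}\le g.$$

This is a standard output-nulling subspace [10, Ch. 7]. Define

$$U_0=0,\qquad U_{j+1}=\mathcal U_g(U_j). \tag{5}$$

**Theorem 1.** *The following statements hold for every plant (1).*

1. *If $\theta>0$, there are a gain $K$ and constants $c_1,c_2>0$ such that, for all sufficiently large $\rho$,*
$$c_1\rho^\theta\le\gamma(\rho)\le\gamma_K(\rho)\le c_2\rho^\theta .$$
2. *If $\theta=0$, then $\gamma(\rho)$ is nondecreasing with limit $\gamma_*$. Some triangularizing gain has $\gamma_K(\rho)=\gamma_*$ for every $\rho$.*
3. *For $0\le g<\infty$, one has $\gamma_*\le g$ if and only if (5) gives $U_n=\mathbb R^n$.*

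*Proof.* See Appendix A. ∎

**Remark 1.** The exponent can be found without a search over gains. One has $\theta\le a/b$ exactly when there is an increasing family of subspaces $(Y_j)_{j\in\mathbb Z}$, with $Y_{-1}=0$ and $Y_{nb}=\mathbb R^n$, such that every $x\in Y_j$ admits an input $u$ with

$$Ax+Bu\in Y_{j+a},\qquad A_ix+B_iu\in Y_{j+a-b}\quad(i\ge1).$$

Given the family, define $K$ on an adapted basis and add the changes of level around a cycle. Conversely, give node $c$ the level equal to the maximum of $b\cdot(\text{uncertain edges})-a\cdot(\text{length})$ over walks from $c$, including the empty walk. Let $Y_j$ be spanned by the basis vectors of level at most $j$.

To test for such a family, start with $Y_j=\mathbb R^n$ for $j\ge0$. Repeatedly restrict $Y_0,\dots,Y_{nb}$ to the states that satisfy the condition. After at most $n(nb+1)$ changes the process stops, and it remains to check whether $Y_{nb}=\mathbb R^n$. There are $O(n^2)$ fractions to test.

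Now suppose that the controller uses only the last transmitted state $\hat x(k)$, so that $u=K\hat x$. Put $e=\hat x-x$. Given (3), let $\Pi_j$ be the orthogonal projector onto $V_{j-1}^\perp$, so that $\Pi_1=I$ and $\Pi_{d+1}=0$. The *layered trigger* transmits at time $0$, and afterwards whenever the held sample violates one of

$$\|\Pi_jBKe\|^2\le\mu\|\Pi_jx\|^2,\qquad \|\Pi_jB_iKe\|^2\le\mu\|\Pi_{j+1}x\|^2, \tag{6}$$

where $1\le j\le d$ and $i\ge1$. A transmission resets $e$ to zero, so (6) holds whenever an input is applied.

**Problem statement.** Decide when (1) is stabilizable at every size, and whether an event-triggered controller suffices.

*Proposed solution.* By Theorem 1, the answer is positive if $\gamma_*<1$ and negative if $\gamma_*>1$. Section III gives the event-triggered controller for the first case and then treats $\gamma_*=1$.

## III. Main Theoretical Results

The first result is the discrete-time counterpart of the matching condition.

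**Theorem 2.** *The following statements are equivalent.*

- *(a) $\sup_\rho\gamma(\rho)<1$.*
- *(b) Some triangularizing gain has $r(A+BK)<1$.*
- *(c) One gain $K$ satisfies $\gamma_K(\rho)<1$ for every $\rho$.*
- *(d) There are a gain, a chain (3), and numbers $\mu>0$ and $g<1$, all independent of $\rho$, such that the loop with trigger (6) satisfies (2) for every $\rho$. The constant $C$ may depend on $\rho$.*

*Proof.* Theorem 1 gives (a)⇒(b). The implications (b)⇒(c) and (d)⇒(a) are immediate.

For (c)⇒(b), apply Theorem 1 to the plant with state matrices $F_0,\dots,F_s$ and zero input matrices. Its growth rate is bounded, so (3) holds for this $K$. Taking $p=0$ gives $r(F_0)<1$.

Assume (b), and choose $r(F_0)<g_0<g<1$. By (3),

$$\Pi_jF_0=\Pi_jF_0\Pi_j,\qquad \Pi_jF_i=\Pi_jF_i\Pi_{j+1}\quad(i\ge1).$$

Choose a norm $|\cdot|_j$ on the range of $\Pi_j$ in which $\Pi_jF_0$ has norm at most $g_0$. The closed loop is

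$$x(k+1)=F_0x+BKe+\sum_{i\ge1}p_i(F_ix+B_iKe).$$

By (6), there is a constant $c$, independent of $\rho$ and $\mu$, such that

$$|\Pi_jx(k+1)|_j\le(g_0+c\sqrt\mu)\,|\Pi_jx(k)|_j+c\rho(1+\sqrt\mu)\,|\Pi_{j+1}x(k)|_{j+1}.$$

Choose $\mu>0$ with $g_0+c\sqrt\mu<g$. Induction from $j=d$ down to $j=1$ gives (2). ∎

When $\gamma_*=1$, the plant may still be stabilizable at every size, with a rate that tends to one. Two notions are needed to decide this for the class (4).

*Condition (Z)* holds if there are a gain $K$ and a subspace $V$ such that

$$\operatorname{im}D\subset V\subset\ker E,\qquad F_0V\subset V,\qquad r(J)\le1,\quad\text{where }J=F_0|_V .$$

A *blocking sequence of size $\rho$* is a sequence $\Phi(k)$, with $\|\Phi(k)\|\le\rho$, for which there are bounded rows $\xi(k)$ with $\xi(0)\ne0$ and

$$\xi(k)=\xi(k+1)\big(A+D\Phi(k)E\big),\qquad \xi(k+1)B=0\qquad(k\ge0). \tag{7}$$

Along such a sequence, $\xi(k)x(k)$ is constant for every input. It therefore defeats even a controller that knows the whole sequence in advance.

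**Theorem 3.** *Let the uncertainty have the form (4).*

1. *If (Z) holds, the plant is stabilizable at size $\rho$ if and only if there is no blocking sequence of size $\rho$.*
2. *The plant is stabilizable at every size if and only if (Z) holds and there is no blocking sequence of any size.*

The proof uses one lemma. For a compact, convex, symmetric set $\Xi$ of rows, put

$$S(\Xi)=\operatorname{conv}\{(\xi(A+D\Phi E),\,\xi B):\ \xi\in\Xi,\ \|\Phi\|\le\rho\},$$

$$T\Xi=\{\xi':(\xi',0)\in S(\Xi)\}.$$

**Lemma 1.** *If the plant is not stabilizable at size $\rho$, some compact, convex, symmetric set $\Xi\ne\{0\}$ satisfies $\Xi\subset T\Xi$.*

*Proof.* Let $h_\Xi(x)=\max_{\xi\in\Xi}\xi x$. The support function of $S(\Xi)$ is the seminorm

$$H(x,u)=\max_{\|\Phi\|\le\rho} h_\Xi\big((A+D\Phi E)x+Bu\big).$$

A row $\xi'$ is dominated by the seminorm $\inf_uH(\cdot,u)$ exactly when $(\xi',0)\in S(\Xi)$. Hence $h_{T\Xi}(x)=\inf_uH(x,u)$.

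It suffices to minimize over $u$ orthogonal to the kernel of $H(0,\cdot)$. There the infimum is attained, and a minimizer satisfies $H(0,u)\le2H(x,0)$. Thus $\|u\|\le C_\Xi\|x\|$.

Let $\mathbb B$ be the unit ball. Using these minimizers for $k$ successive steps ensures $\|x(k)\|\le h_{T^k\mathbb B}(x(0))$, with linearly bounded intermediate states. If some $T^k\mathbb B$ had radius less than one, repeating this strategy would stabilize the plant. So every $T^k\mathbb B$ has radius at least one.

For $\nu\ge1$, set

$$\Xi_\nu=\operatorname{conv}\bigcup_{k=0}^{\nu^2}(1+1/\nu)^k\,T^k\mathbb B .$$

Its radius $R_\nu$ is at least $2^\nu$. Since $T$ is monotone and positively homogeneous,

$$\Xi_\nu\subset\mathbb B+(1+1/\nu)\,T\Xi_\nu .$$

By Blaschke's selection theorem, a subsequence of $\Xi_\nu/R_\nu$ converges to a set $\Xi$ of radius one. The map $S$ is continuous in the Hausdorff metric, so $\Xi\subset T\Xi$. ∎

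*Proof of Theorem 3.* A blocking sequence prevents stabilization, as noted above. Conversely, assume (Z), suppose that the plant is not stabilizable at size $\rho$, and take $\Xi$ from Lemma 1. Every $\xi\in\Xi$ is a finite convex combination

$$\xi=\sum_lw_l\,\xi_l(A+D\Phi_lE),\qquad \bar\xi B=0,\qquad \bar\xi:=\sum_lw_l\xi_l, \tag{8}$$

with $w_l>0$, $\xi_l\in\Xi$ and $\|\Phi_l\|\le\rho$. Restricting (8) to $V$ gives $\xi|_V=(\bar\xi|_V)J$. Hence $Y=\{\xi|_V:\xi\in\Xi\}$ satisfies $Y\subset YJ$.

By dimension, $J$ maps the span of $Y$ bijectively onto itself. Its determinant there has modulus at most one, because $r(J)\le1$. Comparing volumes in this span gives $Y=YJ$. So $J$ permutes the extreme points of $Y$. This is also true when $Y=\{0\}$.

Suppose that $\xi|_V$ is extreme. Then $\bar\xi|_V$ is extreme, so $\xi_l|_V=\bar\xi|_V$ for all $l$. In particular $\xi_lD=\bar\xi D$, and (8) becomes

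$$\xi=\bar\xi(A+D\bar\Phi E),\qquad \bar\Phi=\sum_lw_l\Phi_l,\qquad\|\bar\Phi\|\le\rho .$$

Start from a nonzero $\xi(0)\in\Xi$ with extreme restriction, and repeat this step with $\xi(k+1)=\bar\xi$. The result is a blocking sequence, which proves part 1.

For part 2, it remains to show that (Z) is necessary. If $\gamma(\rho)<1$ for all $\rho$, Theorem 1 gives a triangularizing gain with $r(F_0)\le1$. By (3), the matrix $D\Phi EF_0^k$ is nilpotent, so $\operatorname{tr}(\Phi EF_0^kD)=0$ for all $\Phi$ and $k\ge0$. Thus $EF_0^kD=0$, and $V=\sum_k\operatorname{im}F_0^kD$ satisfies (Z). ∎

When the marginal modes are periodic, the criterion reduces to linear algebra.

**Corollary 1.** *For the class (4), let $(A,B)$ be stabilizable and let (Z) hold. Suppose that every eigenvalue of $J$ on the unit circle is a root of unity. Then the plant is stabilizable at every size if and only if, for all $|\lambda|=1$ and all complex rows $\xi,\omega$,*

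$$\xi(\lambda I-A)=\omega E,\quad \xi B=0\quad\Longrightarrow\quad\xi D=0. \tag{9}$$

*Proof.* Suppose that (9) fails. Then $\xi|_V$ is a left eigenvector of $J$ for $\lambda$, so $\lambda$ is a root of unity. Choose $|\alpha|=1$ so that the periodic rows $\xi(k)=\operatorname{Re}(\alpha\lambda^{-k}\xi)$ all satisfy $\xi(k)D\ne0$. Only finitely many $\alpha$ are excluded. The equations

$$\xi(k+1)D\Phi(k)=\operatorname{Re}(\alpha\lambda^{-k-1}\omega)$$

then have a periodic solution $\Phi(k)$, which is blocking.

Conversely, assume (9) and let $\xi(k)$ be a bounded solution of (7) with bounded $\Phi(k)$. Then $\xi(k)|_V=(\xi(k+1)|_V)J$. Boundedness and the Jordan form of $J$ give a finite sum

$$\xi(k)D=\sum_{|\lambda|=1}\lambda^{-k}y_\lambda .$$

Averaging (7) shows that any limit point $\hat\xi$ of $N^{-1}\sum_{k=1}^N\lambda^k\xi(k)$ satisfies the premise of (9) for some $\omega$. Also $\hat\xi D=y_\lambda$. Hence every $y_\lambda$ vanishes.

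Equation (7) now gives $\xi(k)=\xi(k+1)(A+BK')$ for every gain $K'$. A stabilizing $K'$ forces $\xi(0)=0$. So no blocking sequence exists, and Theorem 3 applies. ∎

For general affine uncertainty, the case $\gamma_*=1$ has no polynomial-time test unless P = NP.

**Proposition 1.** *Deciding whether a plant (1) with integer data and $\Omega=[-1,1]^s$ is stabilizable at every size is coNP-hard.*

*Proof.* It is NP-hard to decide whether a square matrix $M(p)$, affine in $p$ with integer coefficients, is singular for some real $p$ [11]. Consider

$$\eta(k+1)=\eta(k)+M(p(k))z(k),\qquad z(k+1)=u(k).$$

If $\xi M(p)=0$ with $\xi\ne0$, this constant parameter conserves $\xi\eta$, so stabilization fails at some size.

Otherwise, fix $\rho$. For unit vectors $\eta$, the compact convex sets $\{M(p)^T\eta:p\in\rho\Omega\}$ stay at distance at least some $\delta>0$ from zero. Separation gives a unit vector $v(\eta)$ with $\eta^TM(p)v(\eta)\ge\delta$ for all $p\in\rho\Omega$.

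Apply $u=0$ at even times and $u=-\varepsilon\|\eta\|\,v(\eta/\|\eta\|)$ at odd times, with $u=0$ if $\eta=0$. From time $1$ on, each pair of steps multiplies $\|\eta\|^2$ by at most

$$1-2\varepsilon\delta+\varepsilon^2\max_{p\in\rho\Omega}\|M(p)\|^2 .$$

This is less than one for small $\varepsilon$. ∎

**Remark 2.** Let $\Delta B=0$. Lemma 2 of Appendix A, applied to the line through a single parameter $p\in\rho\Omega$ and with $\xi_0=0$, gives

$$\gamma(\rho)\ge r(\Delta A(p)). \tag{10}$$

For the full matched class with $B\neq0$, the choice $\Phi=\rho B^T/\|B\|$ gives $\gamma(\rho)\ge\rho\|B\|$. This class therefore has the worst possible exponent, $\theta=1$.

In contrast, every controllable pair tolerates a space of perturbations of dimension $n(n-1)/2$ at all sizes. Take a deadbeat gain, a basis that triangularizes $F_0$, and all strictly upper triangular $\Delta A$. By (3), no larger dimension is possible when $\Delta B=0$.

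### Comparison with existing results

The conditions in [1] are sufficient for one design at one uncertainty level. The lower bounds above apply to every causal controller.

The triangular structure (3), the recursion (5), and the equivalence of (b) and (c) in Theorem 2 are in essence the perfect robustness of [6], which also considers linear gains depending on the noise intensity. The additions here are the converse against nonlinear controllers under bounded parameter variation, the law $\rho^\theta$ for all remaining plants, and the analysis at $\gamma_*=1$. The characterization in [8] concerns growth rate zero, which is one case of the classification in Theorem 1.

Conditions of the type (9) are familiar from $H_\infty$ almost disturbance decoupling [12]. Example 3 shows that (9) is not necessary once the root-of-unity assumption is removed. It also makes the advantage of nonlinear feedback, established in [9], infinite relative to static linear gains.

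Time variation is essential. For constant parameters, every compact family of stabilizable plants admits a common nonlinear dynamic stabilizer [13].

## IV. Examples and Comparative Studies

**Example 1 (exponents).** The plant in [1] has

$$A(p)=\begin{bmatrix}p&1+p\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix}.$$

Take $|p|\le\rho$. By (10), $\gamma(\rho)\ge\rho$. With $y=x_1+x_2$, the law $u=-y$ gives $y(k+1)=p(k)y(k)$ and $x_2(k+1)=-x_2(k)$. Hence $\gamma(\rho)=\rho$ for $\rho\ge1$.

Every fraction allowed by Theorem 1 occurs. An uncontrolled cyclic shift of length $b$, in which $a$ links are multiplied by $p(k)$, has $\gamma(\rho)=\rho^{a/b}$.

**Example 2 (two triggers).** Let $x_1(k+1)=p(k)x_2(k)$ and $x_2(k+1)=x_2(k)+u(k)$, with $K=[\,0\ \ {-2/7}\,]$. This gain is triangularizing, with $V_1$ the $x_1$-axis.

For $\mu=1/49$, trigger (6) fires when $|e_2|>|x_2|/2$. If $x_2(0)\ne0$, it transmits exactly at every second step and multiplies $x_2$ by $3/7$ between transmissions. The loop is stable for every $\rho$.

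With the same gain, the trigger $\|e\|^2\ge\mu\|x\|^2$ of [1] fails whenever $0<\mu\le3$ and $\rho>14/\sqrt\mu$. Start from $x(0)=(M,1)$ with $M=\rho/7$, so that $x_2(k)=1-2k/7$ while the input is held. Choose $p(k)=M/x_2(k)$ for $k\le6$, and $p(7)=9M/7$.

For $k\le7$ one has $x_1(k)=M$ and $\|e(k)\|\le2<\sqrt\mu M$, so nothing is transmitted. At $k=8$ the trigger fires with $x(8)=-\frac97x(0)$. Repeating the parameter sequence makes the state diverge.

**Example 3 (a margin governed by arithmetic).** Let $R$ be the planar rotation by $\psi$, and consider

$$\eta(k+1)=R\left(\eta(k)+\begin{bmatrix}1\\p(k)\end{bmatrix}z(k)\right),\qquad z(k+1)=u(k),\qquad|p(k)|\le\rho. \tag{11}$$

This has the form (4). Condition (Z) holds with $K=0$ and $V$ the $\eta$-plane.

Write $\xi=(\beta_1,\beta_2,\xi_z)$. In (7), the row $\beta(k)=\beta(0)R^{-k}$ must be nonzero and satisfy

$$\beta_1(k)+p(k)\beta_2(k)=0\qquad(k\ge1).$$

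Conversely, any such row gives a solution of (7). So a blocking sequence of size $\rho$ exists exactly when some nonzero orbit stays in the double cone $|\beta_1|\le\rho|\beta_2|$.

If $\psi/\pi$ has reduced denominator $q$, an orbit visits $q$ equally spaced lines. Their least angle with the $\beta_1$-axis is at most $\pi/(2q)$, and this value is attained. If $\psi/\pi$ is irrational, the lines are dense. Theorem 3 therefore gives

$$\text{(11) is stabilizable at size }\rho\iff\begin{cases}\rho<\cot\dfrac{\pi}{2q},&\psi/\pi\text{ has reduced denominator }q,\\[2mm]\rho<\infty,&\psi/\pi\text{ is irrational.}\end{cases}$$

In the irrational case, an explicit event-triggered controller works for any given $\rho>0$. Keep $u=0$ until $z(k)=0$ and $\eta'=R\eta(k)$ satisfies $|\eta_1'|\ge2\rho|\eta_2'|$. Then apply $u=-\eta_1'/(2(1+\rho^2))$ for one step. This gives

$$\|\eta(k+2)\|^2\le\|\eta'\|^2-|u||\eta_1'|+(1+\rho^2)u^2=\|\eta'\|^2-\frac{\eta_1'^2}{4(1+\rho^2)} .$$

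Each pulse removes a fixed fraction of $\|\eta\|^2$. An irrational rotation enters the triggering cone within a uniformly bounded time, so the decay is exponential.

For the same irrational $\psi/\pi$, there is a finite $\rho_0(\psi)$ beyond which no static linear gain stabilizes (11), even if it transmits at every step and is tuned to $\rho$. Appendix B gives the proof.

## V. Conclusion

For discrete-time plants with affine, arbitrarily time-varying uncertainty, triangularity replaces matching. When no gain triangularizes the uncertainty, the optimal growth rate has the order of a rational power of its size. When one does, the number $\gamma_*$ decides stabilizability at all sizes unless $\gamma_*=1$. That case is characterized for one norm-bounded block in the state matrix.

For general affine uncertainty at $\gamma_*=1$, only hardness has been shown. Trigger (6) guarantees stability under the conditions of Theorem 2, but no general saving of transmissions is claimed. Dynamic linear controllers for Example 3 are not analysed here.

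## Appendix A: Proof of Theorem 1

The proof uses two classical tools: norms built from trajectories, as for the joint spectral radius [14], and cycle means, as in max-plus algebra [15].

Let $\mathbf A$ and $\mathbf B$ be the vertical stacks of $A_0,\dots,A_s$ and $B_0,\dots,B_s$. Let $Z$ be the space of rows $\zeta=(\xi_0,\dots,\xi_s)$, and put $Z_0=\{\zeta:\zeta\mathbf B=0\}$.

**Lemma 2.** *If $g>\gamma(\rho)$, there is a norm $N$ on rows of length $n$ such that*

$$N(\zeta\mathbf A)\le M(\zeta):=g\Big(N(\xi_0)+\rho^{-1}\sum_{i\ge1}N(\xi_i)\Big)\qquad(\zeta\in Z_0). \tag{12}$$

*Proof.* Take a controller satisfying (2). Let $X$ consist of all vectors $g^{-k}x(k)$ on its trajectories with $\|x(0)\|=1$. This set is bounded and spans $\mathbb R^n$, so $N(\xi)=\sup_{x\in X}|\xi x|$ is a norm.

By causality, each $x\in X$ admits one input $u$ with $g^{-1}(A(p)x+B(p)u)\in X$ for all $p\in\rho\Omega$. Take $p=0$, and then $p$ equal to $\pm\rho$ times a coordinate vector. This gives

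$$|\xi(Ax+Bu)|\le gN(\xi),\qquad|\xi(A_ix+B_iu)|\le gN(\xi)/\rho\quad(i\ge1).$$

For $\zeta\in Z_0$ one has $\zeta\mathbf Ax=\sum_i\xi_i(A_ix+B_iu)$, and (12) follows. ∎

**Lemma 3.** *Let $V\subset U$, and let $K$ be defined on $V$ with $F_iV\subset V$ for all $i\ge0$. Suppose that every state in $U$ starts a nominal trajectory in $U$ with $A_ix+B_iu\in V$ for $i\ge1$, whose growth rate modulo $V$ is at most $g$. Then $K$ extends to $U$ so that $F_0U\subset U$, $F_iU\subset V$ for $i\ge1$, and $F_0$ has spectral radius at most $g$ on $U/V$.*

*Proof.* Consider the pairs $(x,u)$ with $x\in U$, $Ax+Bu\in U$ and $A_ix+B_iu\in V$ for $i\ge1$. They form a subspace that projects onto $U$ and contains the graph of $K|_V$. They can therefore be parametrized as $u=K_1x+Gv$, where $K_1$ extends $K$ and $v$ is free.

This defines a linear control system on $U/V$ with input $v$. By hypothesis, its uncontrollable eigenvalues have modulus at most $g$. Placing its other eigenvalues at zero gives the required extension. ∎

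**Step 1: part 3 and attainment of $\gamma_*$.** The subspaces in (5) increase and are stationary from index $n$ on. If $U_n=\mathbb R^n$, apply Lemma 3 to successive pairs $U_j\subset U_{j+1}$. This gives a triangularizing gain with $r(F_0)\le g$. Conversely, such a gain has $V_j\subset U_j$ by induction, so $U_n=\mathbb R^n$.

For fixed $V$, the trajectories satisfying $A_ix+B_iu\in V$ for $i\ge1$ are those of a linear control system on the largest output-nulling subspace. The space $\mathcal U_g(V)$ is its reachable subspace enlarged by its uncontrollable modes of modulus at most $g$. It is therefore a right-continuous step function of $g$.

By induction, the whole chain (5) is constant on some interval $[g,g+\varepsilon)$. Hence a finite $\gamma_*$ is attained, and part 3 follows.

**Step 2: upper bounds.** Take a gain and a basis attaining $\theta$. A walk of length $k$ decomposes into simple cycles and a path with fewer than $n$ edges. It thus has at most $\theta k+n$ uncertain edges.

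An entry of a product of $k$ closed-loop matrices is a sum over at most $(2n)^k$ walks. For $\rho\ge1$, this gives

$$\|x(k)\|\le C\,c_2^k\rho^{\theta k+n}\|x(0)\|,$$

which is the upper bound in part 1. If $\theta=0$, Step 1 gives a gain with $\gamma(\rho)\le\gamma_K(\rho)=\gamma_*$.

**Step 3: a limiting chain.** Let $\rho_\nu\to\infty$ and $g_\nu>\gamma(\rho_\nu)$, and take the norms $N_\nu,M_\nu$ of Lemma 2. Fix a free ultrafilter on the indices $\nu$, along which every nonnegative sequence has a limit in $[0,\infty]$. Write $\alpha\preceq t$ if $\lim\alpha_\nu/t_\nu<\infty$. Any two positive sequences are comparable.

For positive sequences $t$, define the subspaces

$$W(t)=\{\xi:N_\nu(\xi)\preceq t_\nu\},\qquad Z(t)=\{\zeta:M_\nu(\zeta)\preceq t_\nu\}.$$

Each family is totally ordered by inclusion, so each is a finite chain.

**Step 4: the lower bound in part 1.** Suppose that it fails. Then the sequences can be chosen with $g_\nu/\rho_\nu^\theta\to0$.

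Choose a basis of $Z$ in which $Z_0$ and every $Z(t)$ are coordinate subspaces. Such a basis exists for any two chains. The coordinate projection $P$ onto $Z_0$ preserves every $Z(t)$.

The map $\zeta\mapsto P(\zeta)\mathbf A-\zeta\mathbf A$ vanishes on $Z_0$. It therefore equals $\zeta\mathbf BK$ for a real matrix $K$ independent of $\nu$. By (12), for $\zeta\ne0$,

$$N_\nu\big(\zeta(\mathbf A+\mathbf BK)\big)\le M_\nu(P(\zeta))\preceq M_\nu(\zeta).$$

In particular, for $\xi\ne0$ and $i\ge1$,

$$N_\nu(\xi F_0)\preceq g_\nu N_\nu(\xi),\qquad N_\nu(\xi F_i)\preceq g_\nu\rho_\nu^{-1}N_\nu(\xi). \tag{13}$$

Choose a row basis $\xi^1,\dots,\xi^n$ adapted to the chain $W(t)$, and use the coordinates $\xi^cx$. An edge $c\to c'$ means that $\xi^c$ occurs in the expansion of $\xi^{c'}F_i$. Any $W(t)$ that contains $\xi^{c'}F_i$ then contains $\xi^c$. So (13) gives

$$N_\nu(\xi^c)\preceq g_\nu N_\nu(\xi^{c'})$$

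for a nominal edge, with an additional factor $\rho_\nu^{-1}$ on the right for an uncertain edge.

By the definition of $\theta>0$, this graph has a cycle of length $b$ with $a\ge\theta b$ uncertain edges. Multiplying around it gives $1\preceq g_\nu^b\rho_\nu^{-a}$. This contradicts $g_\nu/\rho_\nu^\theta\to0$.

**Step 5: the lower bound in part 2.** The function $\gamma$ is nondecreasing and, by Step 2, bounded. Fix $g>\lim\gamma(\rho)$, and use $g_\nu=g$ in Step 3.

List the chain $W(t)$ as $0=W_0\subsetneq\dots\subsetneq W_d$, where $W_d$ is the whole row space. For each $j\ge1$, pick $\xi^*\in W_j\setminus W_{j-1}$ and put $t_\nu=N_\nu(\xi^*)$. Then $W(t)=W_j$, and

$$\bar N_j(\xi)=\lim N_\nu(\xi)/t_\nu$$

is a seminorm on $W_j$ with kernel $W_{j-1}$. Since $\rho_\nu\to\infty$, inequality (12) gives

$$\zeta\mathbf A\in W_j,\qquad\bar N_j(\zeta\mathbf A)\le g\bar N_j(\xi_0)\qquad(\zeta\in Z_0\cap W_j^{s+1}). \tag{14}$$

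Let $U=W_{j-1}^\perp$ and $V=W_j^\perp$, and let $|\cdot|_j$ be the norm on $U/V$ dual to $\bar N_j$. Fix $x\in U$. By (14), the functional $\zeta\mapsto\zeta\mathbf Ax$ on $Z_0\cap W_j^{s+1}$ is bounded by $g|x|_j\bar N_j(\xi_0)$.

The Hahn–Banach theorem extends it to $W_j^{s+1}$ with the same bound. The extension differs from $\zeta\mathbf Ax$ by a functional that vanishes when $\zeta\mathbf B=0$. It therefore equals $\zeta(\mathbf Ax+\mathbf Bu)$ for some $u$. Varying each $\xi_i$ separately gives

$$A_ix+B_iu\in V\quad(i\ge1),\qquad Ax+Bu\in U,\qquad|Ax+Bu|_j\le g|x|_j .$$

Iterating this choice verifies the trajectory hypothesis of Lemma 3. Apply that lemma for $j=d,d-1,\dots,1$. The result is a triangularizing gain with $r(F_0)\le g$. Hence $\gamma_*\le\lim\gamma(\rho)$, which completes the proof. ∎

## Appendix B: Static Linear Gains in Example 3

Let $\psi/\pi$ be irrational, and suppose that $u=Kx$ stabilizes (11) at a size $\rho\ge1$.

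For constant $p$, the closed-loop characteristic polynomial has the form $\lambda^3+\sum_{j=1}^3(\chi_j+p\kappa_j)\lambda^{3-j}$. Viewing $pz$ as the input of the nominal loop, the Cayley–Hamilton theorem gives, for time-varying $p$,

$$z(k)=-\sum_{j=1}^3\big(\chi_j+p(k-j)\kappa_j\big)z(k-j)\qquad(k\ge3).$$

For constant $|p|\le\rho$, all roots lie in the unit disc. The three coefficients are therefore bounded in modulus by $3$, $3$ and $1$. If $j=j(k)\in\{1,2,3\}$ maximizes $|z(k-j)|$, then

$$|z(k)|\le7|z(k-j)|. \tag{15}$$

Choose $p(k)=\pm\rho$ so that $p(k)z(k)\eta_2(k)\ge0$, and put $\tau(k)=|\eta_2(k)|+\rho|z(k)|$. Expanding (11) gives

$$\|\eta(k+1)\|^2-\|\eta(k)\|^2\ge-2|z(k)|\,\|\eta(k)\|+\rho|z(k)|\tau(k). \tag{16}$$

For $k\ge3$ and $j=j(k)$, equation (11) also gives

$$\|R^{-j}\eta(k)-\eta(k-j)\|\le6\rho|z(k-j)|.$$

Since $\sin j\psi\ne0$, the second coordinates of $\eta$ and $R^{-j}\eta$ determine $\eta$. Thus $\|\eta(k)\|\le c\,(\tau(k)+7\tau(k-j))$, where $c$ depends only on $\psi$.

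Let $\Sigma=\sum_{k\ge0}|z(k)|\tau(k)$, which is finite by exponential stability. Each index occurs as $k-j(k)$ at most three times, so (15) yields

$$\sum_{k\ge3}|z(k)|\,\|\eta(k)\|\le c\,(1+3\cdot49)\Sigma=148c\,\Sigma .$$

Choose $x(0)$ with $z(0)=0$, $\|\eta(0)\|=1$ and $Kx(0)=0$. Then $z(1)=0$ and $\|\eta(2)\|=1$. At $k=2$, the right side of (16) is at least $-2/\rho^2+\frac\rho2|z(2)|\tau(2)$. Summing (16) over all $k$ and using $\eta(k)\to0$ gives

$$-1\ge-2/\rho^2+(\rho/2-296c)\,\Sigma .$$

This is impossible for $\rho>\rho_0(\psi):=\max\{\sqrt2,\,592c\}$. ∎
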